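# Bilevel pseudomonotone variational inequalities without strong monotonicity: a projection method with two lagging anchors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel variational inequalities in a real Hilbert space whose two operators are set-valued and merely pseudomonotone on an open convex neighbourhood of the feasible set. The lower level is assumed solvable, and either the feasible set is bounded or the upper operator satisfies a coercivity condition. We propose an explicit method that uses one projection and one value of each operator per iteration. If both operators are norm-to-weak upper semicontinuous with weakly compact convex values, every weak cluster point of the averaged iterates is a solution. If, in addition, one of the two normalized operators is of type $(S_+)$, the distance from the iterates themselves to the solution set tends to zero. This covers all finite-dimensional problems and all strongly monotone upper operators. Without any continuity, the same conclusions hold for relaxed solutions of Krasovskii type, provided that the evaluation points eventually avoid a certain nowhere dense set. Two examples in $\ell^2$ show that neither this proviso nor the $(S_+)$ hypothesis can simply be deleted, whichever deterministic method is used.

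**Key Words and Phrases:** Bilevel variational inequality, pseudomonotone operator, discontinuous operator, lagging anchor, operator of type $(S_+)$.

**2020 Mathematics Subject Classification:** 47J20, 47J25, 47H04, 65K15.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. The variational inequality problem for a possibly set-valued operator $M$ is to

$$\text{find } y^*\in C \text{ and } u\in My^* \text{ with } \langle u,z-y^*\rangle\ge0\quad\forall z\in C. \tag{VIP}$$

We write $\mathrm{VI}(C,M)$ for the set of such points $y^*$. A second operator $F$ selects among them through the bilevel problem

$$\text{find } x^*\in \mathrm{VI}(C,M) \text{ and } v\in Fx^* \text{ with } \langle v,y-x^*\rangle\ge0\quad\forall y\in \mathrm{VI}(C,M). \tag{BVIP}$$

The usual methods combine an extragradient step for $M$ [6, 15] with Yamada's hybrid steepest descent step for $F$ [24]. Our starting point is the theorem of Qin, Petruşel, Tan and Yao [17, Theorem 3.1]. It gives norm convergence of such a method, with an Armijo search, when $\mathrm{VI}(C,M)\neq\emptyset$, $F$ is strongly monotone and Lipschitz continuous, and $M$ is pseudomonotone and uniformly continuous on $\mathcal H$ and satisfies

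$$\{x_n\}\subset C,\ x_n\rightharpoonup z\quad\Longrightarrow\quad \|Mz\|\le\liminf_{n\to\infty}\|Mx_n\|. \tag{1.1}$$

Several works relax the requirements on $M$. Wang, Liu and Yang [22] dispense with the search for single-level quasimonotone problems, but keep uniform continuity and a condition like (1.1). Wang, Lei, Long and Jiang [23] allow set-valued operators in (BVIP), still within a framework of Lipschitz continuity and strong monotonicity. Konnov [14] treats set-valued single-level problems in finite dimension. Díaz Millán [8] finds the nearest solution for a maximal monotone operator, given an oracle that approximately evaluates the Minty gap.

Strong monotonicity of $F$ is also restrictive. It excludes a bilinear zero-sum game at the upper level. Indeed, if $F$ is the rotation of the plane by $\pi/2$, the step $x\mapsto x-\alpha Fx$ moves away from the zero of $F$. When both operators are monotone, averaging overcomes this difficulty. See Lampariello, Priori and Sagratella [16] and Samadi and Yousefian [19] for finite dimension. In Hilbert space, Boţ, Chenchene, Csetnek and Hulett [4] prove weak convergence of averages under a summability condition on the Fitzpatrick gap. These arguments add up monotonicity inequalities, whereas pseudomonotonicity provides only signs. For pseudomonotone data, the penalty approach of Dinh and Muu [9] requires the solution of an auxiliary equilibrium problem at each stage.

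*Can an explicit method solve (BVIP) when both operators are only pseudomonotone and may be discontinuous?*

Theorem 3.1 answers this question for operators that are pseudomonotone near $C$, when the lower level is solvable and $C$ is bounded or $F$ is coercive in the sense of (C4) below. All weak cluster points of the averages are solutions. Under an $(S_+)$ condition at either level, the iterates approach the solution set in norm. For upper semicontinuous operators with weakly compact convex values, these are classical solutions. In particular, the conclusion of [17, Theorem 3.1] is reached, by a different method, without (1.1), uniform continuity of $M$ or Lipschitz continuity of $F$. For operators with no continuity at all, the solutions are relaxed ones and the evaluation points must eventually avoid a nowhere dense set. This can always be arranged in finite dimension when $C$ has interior points.

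Section 2 contains definitions and auxiliary facts. Section 3 presents the algorithm and its analysis. Section 4 gives an application and the counterexamples, and Section 5 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ and $\to$ for weak and norm convergence, $B(x,r)$ for a closed ball of radius $r>0$, and $P_K$ for the metric projection onto $K$. Put $s^+=\max\{s,0\}$, $\operatorname{sgn}u=u/\|u\|$ for $u\ne0$, and $\operatorname{sgn}0=0$.

Let $D\subset\mathcal H$ be open and convex. All operators $T:D\rightrightarrows\mathcal H$ have nonempty values. The *normalization* of $T$ is $\widehat Tv=\{\operatorname{sgn}u:u\in Tv\}$. A *graph sequence* is a sequence $(v_j,h_j)$ with $v_j\in D$ and $h_j\in\widehat Tv_j$. The operator $T$ is called:

(i) *pseudomonotone* if, for all $x,y\in D$, $u\in Tx$ and $u'\in Ty$,
$$\langle u,y-x\rangle\ge0\ \Longrightarrow\ \langle u',y-x\rangle\ge0; \tag{2.1}$$

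(ii) *monotone* if always $\langle u'-u,y-x\rangle\ge0$, and *strongly monotone* if always $\langle u'-u,y-x\rangle\ge\beta\|y-x\|^2$ for some fixed $\beta>0$;

(iii) *regular* if it is norm-to-weak upper semicontinuous with weakly compact convex values. Every continuous single-valued operator is regular.

Exchanging $x$ and $y$ in (2.1) and taking the contrapositive gives
$$\langle u,y-x\rangle>0\ \Longrightarrow\ \langle u',y-x\rangle>0. \tag{2.2}$$
Both implications pass to $\widehat T$.

We say that $\widehat T$ is *of type $(S_+)$* if $v_j\to x$ for every graph sequence with $v_j\rightharpoonup x\in D$ and $\limsup_j\langle h_j,v_j-x\rangle\le0$. This is automatic in finite dimension. It also holds when $T$ is bounded on bounded sets and satisfies the usual condition $(S_+)$, in which $h_j$ is replaced by an element of $Tv_j$.

Let $K\subset D$ be nonempty, closed and convex. The Minty set $\mathrm{MVI}(K,T)$ consists of those $x\in K$ with $\langle u,y-x\rangle\ge0$ for all $y\in K$ and $u\in Ty$.

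We call $x\in K$ a *relaxed solution* if, for each $q\in K$, there is a graph sequence with
$$v_j\to x\quad\text{and}\quad\liminf_{j}\langle h_j,q-x\rangle\ge0. \tag{2.3}$$
The set of relaxed solutions is denoted by $\mathrm{RVI}(K,T)$. The definition applies to $\widehat T$ the idea of Krasovskii's regularization of a discontinuous vector field (see [12]).

**Lemma 2.1** ([13]). *Let $x^1,\dots,x^k\in\mathcal H$, not necessarily distinct, and let $G_1,\dots,G_k$ be closed sets. If $\operatorname{conv}\{x^i:i\in I\}\subset\bigcup_{i\in I}G_i$ for every nonempty $I\subset\{1,\dots,k\}$, then $\bigcap_iG_i\ne\emptyset$.*

**Lemma 2.2** ([18]). *A monotone operator is locally bounded at each interior point of its domain.*

The next lemma refines the device of perturbing the test point, used by Vuong [21]. Here one perturbed point serves infinitely many indices, which is why continuity will not be needed.

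**Lemma 2.3.** *Let $\|h_j\|\in\{0,1\}$ and $\limsup_j\langle h_j,v_j-q\rangle\le0$. Then every ball $B(q,r)$ contains a point $y$ such that $\langle h_j,y-v_j\rangle\ge0$ for infinitely many $j$.*

*Proof.* If $h_j=0$ infinitely often, take $y=q$. Otherwise, pass to a subsequence with $\|h_j\|=1$ and $h_j\rightharpoonup h$. Choose positive $\varepsilon_j\to0$ with $\langle h_j,v_j-q\rangle\le\varepsilon_j$. If $h\ne0$, take $y=q+rh$.

If $h=0$, consider the open sets $O_m=\bigcup_{j\ge m}\{e:\langle h_j,e\rangle>\varepsilon_j\}$. They are dense, because for every $e$ and $j\ge m$ the point $e+(|\langle h_j,e\rangle|+2\varepsilon_j)h_j$ lies in $O_m$, and these points tend to $e$. By Baire's theorem, some $e\in\bigcap_mO_m$ has $\|e\|\le r$. Take $y=q+e$. □

**Lemma 2.4.** *If $T$ is pseudomonotone, then $\mathrm{VI}(K,T)\subset\mathrm{MVI}(K,T)\subset\mathrm{RVI}(K,T)$. All three sets coincide if $T$ is also regular. The last two coincide if $T$ is monotone.*

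*Proof.* The first inclusion is (2.1). For the second, take $v_j=x+(q-x)/j$ in (2.3).

Now let $x\in\mathrm{RVI}(K,T)$ and $q\in K$, and write $h_j=\operatorname{sgn}u_j$ in (2.3), with $u_j\in Tv_j$. If $T$ is regular, it maps the compact set $\{x,v_1,v_2,\dots\}$ onto a weakly compact set, so $\{u_j\}$ is bounded. If $T$ is monotone, $\{u_j\}$ is bounded by Lemma 2.2. In both cases $\liminf_j\langle u_j,q-x\rangle\ge0$.

In the monotone case, $\langle u,q-v_j\rangle\ge\langle u_j,q-v_j\rangle$ for $u\in Tq$, so $\langle u,q-x\rangle\ge0$. In the regular case, upper semicontinuity gives $\max_{u\in Tx}\langle u,q-x\rangle\ge0$. Since $Tx$ is weakly compact and convex, the minimax theorem [20] provides a single $u\in Tx$ that works for all $q\in K$. □

**Lemma 2.5.** *Let $T$ be strongly monotone. Then $\widehat T$ is of type $(S_+)$, and $\mathrm{RVI}(K,T)$ has at most one point. Moreover, for each $q\in D$ there are $c,\rho>0$ such that $\langle h,v-q\rangle\ge c$ whenever $v\in D$, $\|v-q\|\ge\rho$ and $h\in\widehat Tv$.*

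*Proof.* If $(S_+)$ fails, there is a graph sequence with $v_j\rightharpoonup x\in D$, $\limsup_j\langle h_j,v_j-x\rangle\le0$ and $\|v_j-x\|\ge\varepsilon>0$. Let $L$ bound $T$ near $x$. For small $r<\varepsilon/2$, take $y\in B(x,r)$ from Lemma 2.3 and $u\in Ty$. Then
$$\langle u,y-v_j\rangle\ge\beta\|y-v_j\|^2\ge\beta\varepsilon^2/4$$
for infinitely many $j$. Hence $Lr\ge\beta\varepsilon^2/4$, which is false for small $r$.

Two distinct relaxed solutions $x^1,x^2$ would be Minty solutions by Lemma 2.4. All values of $T$ on the open segment between them would then be orthogonal to $x^2-x^1$, contrary to strong monotonicity.

Finally, let $L$ bound $T$ on a ball $B(q,c)\subset D$. For $u\in Tv$ and $y=q+c\operatorname{sgn}u$,
$$\langle u,v-q\rangle-c\|u\|=\langle u,v-y\rangle\ge\beta\|v-y\|^2-L\|v-y\|.$$
The right side is positive when $\|v-q\|>c+L/\beta$. In that case $u\ne0$ and $\langle\operatorname{sgn}u,v-q\rangle\ge c$. □

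## 3. Main results

We work under the following conditions.

(C1) $C$ is nonempty, closed and convex, and $D\supset C$ is open and convex.

(C2) The operators $M,F:D\rightrightarrows\mathcal H$ are pseudomonotone and have nonempty values.

(C3) The set $S:=\mathrm{RVI}(C,M)$ is nonempty.

(C4) There are $q_0\in S$ and $c,\rho>0$ such that $\langle f,w-q_0\rangle\ge c$ whenever $w\in C$, $\|w-q_0\|\ge\rho$ and $f\in\widehat Fw$.

(C5) $\{\lambda_n\}\subset(0,1/4]$, the sequence $\{\alpha_n\}\subset(0,1]$ is nonincreasing, and
$$\alpha_n\to0,\qquad\lambda_n/\alpha_n\to0,\qquad\sum_n\lambda_n\alpha_n=\infty.$$

If $C$ is bounded, (C3) follows from Lemma 3.2(ii) below and (C4) holds trivially. Condition (C5) is met by $\lambda_n=n^{-1/2}/4$ and $\alpha_n=n^{-1/4}$.

Lemma 3.1 will show that $S$ is closed and convex. We put
$$\Gamma:=\mathrm{RVI}(S,F),\qquad E:=\{w\in C:\ \langle u,w-q\rangle<0\text{ for some }u\in Mw,\ q\in S\}.$$
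By Lemma 2.4, the *exceptional set* $E$ is empty if $M$ is regular or monotone. If both operators are regular, $\Gamma$ is the solution set of (BVIP).

### 3.1. The two-anchor algorithm

---

**Algorithm 3.1** Projection method with two lagging anchors.

**Initialization:** Choose $x_1=y_1=z_1\in C$, and put $t_n=\lambda_n\alpha_n$.

**Iterative Steps:** For $n=1,2,\dots$, do the following.

*Step 1.* Choose $w_n\in C$ with $\|w_n-x_n\|\le\lambda_n$, for instance $w_n=x_n$.

*Step 2.* Take any $g_n\in\widehat Mw_n$ and any $f_n\in\widehat Fw_n$.

*Step 3.* Set
$$x_{n+1}=P_C\big(x_n-\lambda_n(g_n+x_n-y_n)-t_n(f_n+x_n-z_n)\big).$$

*Step 4.* Set $y_{n+1}=y_n+\lambda_n(x_n-y_n)$ and $z_{n+1}=z_n+t_n(x_n-z_n)$.

The averaged iterates are $\bar x_n=\sum_{k\le n}t_kx_k\big/\sum_{k\le n}t_k$.

---

**Remark 3.1.** The ingredients have the following origins.

(i) The vanishing weight $\alpha_n$ is the iterative regularization of Bakushinskii and Polyak [2] and Bruck [5]. Normalized steps are classical in subgradient methods.

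(ii) An auxiliary point that trails the iterate and damps rotation is the lagging anchor of Dahl [7]. Gadjov and Pavel [10] analysed this device for monotone games under the name Heavy Anchor. We use one anchor for each level, moving at the speed of that level.

(iii) The proof uses time averages localized by test functions. Bolte, Pauwels and Ríos-Zertuche [3] used such averages for the subgradient method.

### 3.2. Relaxed solution sets

In the next two lemmas, $T:D\rightrightarrows\mathcal H$ is any pseudomonotone operator, $K\subset D$ is nonempty, closed and convex, and $Z=\mathrm{RVI}(K,T)$.

**Lemma 3.1.**

(i) *If $x\in Z$, every ball $B(q,r)\subset D$ with $q\in K$ contains a point $y$ such that $\langle h,y-x\rangle\ge0$ for all $h\in\widehat Ty$.*

(ii) *If $x\in K\setminus Z$, every neighbourhood of $x$ contains a ball $B(q,r)\subset D$ with $q\in K$ and*
$$\langle h,x-y\rangle\ge r\qquad\forall y\in B(q,r),\ h\in\widehat Ty. \tag{3.1}$$
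*For this $q$, every graph sequence with $v_j\rightharpoonup x$ satisfies $\liminf_j\langle h_j,v_j-q\rangle>0$.*

(iii) *$Z$ is closed and convex.*

*Proof.* We begin with an observation. Suppose that a graph sequence satisfies $v_j\rightharpoonup x$ and $\limsup_j\langle h_j,v_j-q\rangle\le0$, and that $B(q,r)\subset D$. Take $y\in B(q,r)$ from Lemma 2.3. For $h\in\widehat Ty$, (2.1) gives $\langle h,y-v_j\rangle\ge0$ infinitely often, so $\langle h,y-x\rangle\ge0$. Applied to the sequence in (2.3), this proves (i).

(ii) Since (2.3) fails, there are $q'\in K$ and $\delta>0$ such that $B(x,\delta)\subset D$ and
$$\langle h,x-q'\rangle\ge\delta\qquad\forall y\in B(x,\delta),\ h\in\widehat Ty. \tag{3.2}$$
Put $q=x+s(q'-x)$ and $r=s\delta/2$. For small $s\in(0,1)$, the ball $B(q,r)$ lies in $B(x,\delta)$ and in the given neighbourhood. On this ball, $\langle h,x-y\rangle\ge s\delta-r=r$. If the last assertion of (ii) failed, the observation applied to a subsequence would contradict (3.1).

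(iii) By (3.2), no point of $K$ near $x$ belongs to $Z$. Thus $Z$ is closed.

Suppose that $x^1,x^2\in Z$ and that a point $x$ strictly between them is not in $Z$. Take $B(q,r)$ as in (3.1). Choose $s\in(0,1)$ so small that the points $q^i=q+s(x^i-q)\in K$ lie in $B(q,r/2)$. By (i), there are $y^i\in B(q^i,sr/4)$ and $h^i\in\widehat Ty^i$ with $\langle h^i,y^i-x^i\rangle\ge0$. Adding (3.1) gives $\langle h^i,x-x^i\rangle\ge r$. With $e=x^2-x^1$, it follows that $\langle h^1,e\rangle\ge r$ and $\langle h^2,e\rangle\le-r$. Since $\|y^2-y^1-se\|\le sr/2$, we obtain
$$\langle h^1,y^2-y^1\rangle>0>\langle h^2,y^2-y^1\rangle,$$
contrary to (2.1). □

The iterates will approach $S$ only weakly, and in general from outside. We therefore need Minty inequalities that survive such an approach.

**Lemma 3.2.** *In the following statements, $(v_j,h_j)$ denotes an arbitrary graph sequence with $v_j\rightharpoonup x\in K$.*

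(i) *$\liminf_j\langle h_j,v_j-x\rangle\ge0$.*

(ii) *If $K$ is bounded, there is $p\in K$, independent of the sequence and of $x$, such that $\liminf_j\langle h_j,v_j-p\rangle\ge0$. In particular, $p\in\mathrm{MVI}(K,T)\subset Z$.*

(iii) *If $q\in Z$, $a\in[x,q]$ and $\liminf_j\langle h_j,v_j-a\rangle<0$, then $a\in Z$.*

(iv) *If $Z\neq\emptyset$, then $\liminf_j\langle h_j,v_j-P_Zx\rangle\ge0$.*

*Proof.* Suppose that $a\in K$ and $\liminf_j\langle h_j,v_j-a\rangle<0$. Along a subsequence, $\langle h_j,y-v_j\rangle>0$ for all $y$ in a fixed ball $B\subset D$ centred at $a$. By (2.2), $\langle h,y-v_j\rangle>0$ for $h\in\widehat Ty$. Letting $j\to\infty$ gives
$$\langle h,y-x\rangle\ge0\qquad\forall y\in B,\ h\in\widehat Ty. \tag{3.3}$$
Fixing $j$ instead, and taking $y=a+s(v_j-a)$ with small $s>0$, shows that
$$\text{there are }y\text{ arbitrarily close to }a\text{ with }\langle h,y-a\rangle<0\text{ for all }h\in\widehat Ty. \tag{3.4}$$

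(i) For $a=x$, statements (3.3) and (3.4) contradict each other.

(ii) Consider all graph sequences $\sigma$ for which $v_j\rightharpoonup x_\sigma\in K$, $\{h_j\}$ converges weakly, and $\{\langle h_j,v_j\rangle\}$ converges. The sets
$$G_\sigma=\{a\in K:\lim_j\langle h_j,v_j-a\rangle\ge0\}$$
are closed and convex, hence weakly compact.

Suppose that $a\in\operatorname{conv}\{x_{\sigma_1},\dots,x_{\sigma_k}\}$ belongs to none of the $G_{\sigma_i}$. A convex combination of the inequalities (3.3) gives $\langle h,y-a\rangle\ge0$ for all $y$ near $a$ and $h\in\widehat Ty$. This contradicts (3.4). By Lemma 2.1 and weak compactness, all the $G_\sigma$ have a common point $p$.

Every graph sequence with $v_j\rightharpoonup x\in K$ has a subsequence of the above kind that realizes $\liminf_j\langle h_j,v_j-p\rangle$. This proves the inequality. Constant sequences show that $p$ is a Minty solution.

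(iii) If $a\notin Z$, Lemma 3.1(ii) gives a ball inside $B$, centred in $K$, on which $\langle h,a-y\rangle>0$. By Lemma 3.1(i), this ball contains a point $y$ with $\langle h,y-q\rangle\ge0$ for $h\in\widehat Ty$. Together with (3.3), this gives $\langle h,y-a\rangle\ge0$, a contradiction.

(iv) Suppose that the inequality fails for $q=P_Zx$. Then $q\ne x$ by (i). The hypothesis of (iii) holds for $a=q+s(x-q)$ with small $s>0$. So $a\in Z$, although $a$ is closer to $x$ than $q$ is. □

**Lemma 3.3.** *Under (C1)–(C3), $E\subset S$, and $E=\emptyset$ if $S$ has interior points. Hence $E$ is nowhere dense. If $\dim\mathcal H<\infty$, it lies in an affine hyperplane.*

*Proof.* Let $w\in E$, with $g\in\widehat Mw$, $q\in S$ and $\langle g,w-q\rangle<0$. Lemma 3.2(iii), applied to the constant sequence $(w,g)$, gives $(w,q]\subset S$. Since $S$ is closed, $w\in S$.

Suppose also that $\operatorname{int}S\ne\emptyset$. Since $\operatorname{int}S$ is dense in $S$, the open set $O=\{y\in\operatorname{int}S:\langle g,y-w\rangle>0\}$ is nonempty. By (2.2), it is the union of the sets
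$$O_k=\{y\in O:\langle h,y-w\rangle\ge1/k\text{ for some }h\in\widehat My\}.$$
By Baire's theorem, some $O_k$ is dense in a neighbourhood of a point $y^0\in O$. Choose $s>0$ with $x:=y^0+s(y^0-w)\in O$, and let $r>0$ be small. For $y\in O_k\cap B(y^0,r)$, the associated $h$, and $v\in B(x,r)$,
$$\langle h,v-y\rangle=\langle h,(v-x)+s(y-w)+(1+s)(y^0-y)\rangle\ge s/k-(2+s)r>0.$$
By (2.2), each $h'\in\widehat Mv$ satisfies $\langle h',v-y\rangle>0$ for all these $y$. In particular, $\|h'\|=1$. Letting $y\to y^0+rh'$ gives $\langle h',v-y^0\rangle\ge r$. Thus (2.3) fails at $x$ for the test point $y^0\in C$, which contradicts $x\in S$.

A nonempty $E$ therefore lies in a closed convex set with empty interior. The remaining assertions follow. □

### 3.3. Convergence analysis

For the sequences of Algorithm 3.1, put $a_n=\|x_n-y_n\|$, $b_n=\|x_n-z_n\|$ and
$$V_n(q)=\|x_n-q\|^2+\|y_n-q\|^2+\|z_n-q\|^2.$$

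**Lemma 3.4.** *Under (C1) and (C5), for every $q\in C$,*
$$V_{n+1}(q)\le V_n(q)-\lambda_n\big[2\langle g_n,w_n-q\rangle+a_n^2\big]-t_n\big[2\langle f_n,w_n-q\rangle+b_n^2\big]+16\lambda_n^2. \tag{3.5}$$

*Proof.* Use the nonexpansiveness of $P_C$ and expand the three squares. The terms that are linear in the steps add up to
$$-2\lambda_n\big[\langle g_n,x_n-q\rangle+a_n^2\big]-2t_n\big[\langle f_n,x_n-q\rangle+b_n^2\big].$$
The quadratic terms are at most
$$\lambda_n^2\big[(2+a_n+\alpha_nb_n)^2+a_n^2+\alpha_n^2b_n^2\big]\le\lambda_n^2\big[12+4a_n^2+4\alpha_n^2b_n^2\big]\le12\lambda_n^2+\lambda_na_n^2+t_nb_n^2.$$
Replacing $x_n$ by $w_n$ in the two inner products costs at most $4\lambda_n^2$. □

**Theorem 3.1.** *Let (C1)–(C5) hold, and suppose that $w_n\notin E$ for all large $n$ in Algorithm 3.1. Then $\Gamma$ is nonempty, closed and convex, and $\{x_n\}$ is bounded. Moreover:*

(a) *For every weakly open set $U\supset\Gamma$,*
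$$\sum_{k\le n,\ x_k\notin U}t_k\Big/\sum_{k\le n}t_k\longrightarrow0.$$
*Every weak cluster point of $\{\bar x_n\}$ belongs to $\Gamma$. In particular, $\bar x_n\rightharpoonup x^*$ if $\Gamma=\{x^*\}$.*

(b) *If $\widehat M$ or $\widehat F$ is of type $(S_+)$, then $\operatorname{dist}(x_n,\Gamma)\to0$. In particular, $x_n\to x^*$ if $\Gamma=\{x^*\}$.*

*Proof.* Lemma 3.1(iii), applied twice, shows that $S$ and $\Gamma$ are closed and convex. After discarding finitely many indices, we have
$$\langle g_n,w_n-q\rangle\ge0\qquad\forall q\in S. \tag{3.6}$$
Below, $L$ denotes a constant independent of $n$, which may change from line to line. The argument consists of six claims.

**Claim 1.** *The sequences $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ and $\{w_n\}$ are bounded.*

By (C4), $\langle f_n,w_n-q_0\rangle\ge-\rho$ for all $n$. For large $n$ we have $16\lambda_n\le c\alpha_n$, so (3.5) and (3.6) give
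$$V_{n+1}(q_0)\le V_n(q_0)-t_n\big[a_n^2+b_n^2+2\langle f_n,w_n-q_0\rangle-c\big].$$
If $V_{n+1}(q_0)>V_n(q_0)$, then $\|w_n-q_0\|<\rho$ and $a_n^2+b_n^2<2\rho+c$. In that case $V_n(q_0)\le L$, and the increase is at most $2\rho+c$. This proves the claim.

We now fix some notation. Let $X\subset C$ be the closed convex hull of the four sequences. It is weakly compact and lies in a separable closed subspace. If $\{e_i\}$ is an orthonormal basis of that subspace, the weak topology of $X$ is given by the metric
$$d(x,y)=\sum_{i\ge1}2^{-i}|\langle x-y,e_i\rangle|\le\|x-y\|.$$

A *window sequence* is a sequence of finite integer intervals $I_j$ with
$$n_j:=\min I_j\to\infty,\qquad\tau_j:=\sum_{n\in I_j}t_n\ge1.$$
It is *long* if $\tau_j\to\infty$. Write $A_j[\theta_n]=\tau_j^{-1}\sum_{n\in I_j}t_n\theta_n$. Note that $A_j[\theta_n]\to0$ whenever $\theta_n\to0$.

Given a window sequence, call a bounded real sequence $\{\xi_n\}$ *admissible* if
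$$\limsup_jA_j[\varphi(w_n)\xi_n]\le0$$
for every norm-Lipschitz function $\varphi:X\to[0,\infty)$. Nonnegative multiples of admissible sequences are admissible.

**Claim 2.** *For every window sequence, $A_j[a_n]\to0$, and $\{\langle g_n,w_n-q\rangle\}$ is admissible for each $q\in C$.*

By (3.5), (3.6) and Claim 1, $\lambda_na_n^2\le V_n(q_0)-V_{n+1}(q_0)+Lt_n$. Hence
$$A_j[a_n^2]\le\alpha_{n_j}\big(V_{n_j}(q_0)/\tau_j+L\big)\to0.$$
The Cauchy–Schwarz inequality gives $A_j[a_n]\to0$.

Fix $q\in C$ and $\varphi$. By (3.5),
$$V_{n+1}(q)-V_n(q)\le\lambda_n\big(-2\langle g_n,w_n-q\rangle+o(1)\big).$$
The sequence $\Psi_n=\varphi(y_n)V_n(q)$ is bounded and nonnegative, and
$$\Psi_{n+1}-\Psi_n=\varphi(y_n)\big(V_{n+1}(q)-V_n(q)\big)+\big(\varphi(y_{n+1})-\varphi(y_n)\big)V_{n+1}(q).$$
Since $\|y_{n+1}-y_n\|=\lambda_na_n$ and $\|w_n-y_n\|\le a_n+\lambda_n$, it follows that
$$2\lambda_n\varphi(w_n)\langle g_n,w_n-q\rangle\le\Psi_n-\Psi_{n+1}+\lambda_n\big(La_n+o(1)\big). \tag{3.7}$$
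Multiply by $\alpha_n$ and sum over $I_j$. Because $\{\alpha_n\}$ is nonincreasing, summation by parts gives
$$\sum_{n\in I_j}\alpha_n(\Psi_n-\Psi_{n+1})\le\alpha_{n_j}\Psi_{n_j}\to0.$$
Dividing by $\tau_j\ge1$ proves admissibility.

**Claim 3.** *Fix a window sequence and a bounded sequence $\theta_n\ge0$. Call $x\in X$ controlled if, for each $\eta>0$, there are $\delta>0$ and an admissible $\{\xi_n\}$ such that*
$$\theta_n\le\eta+\xi_n\quad\text{for all large }n\text{ with }d(w_n,x)<\delta.$$
*Then:*

1. *if all points of $X$ are controlled, $A_j[\theta_n]\to0$;*
2. *$x$ is controlled if $\theta_{n_k}\to0$ along every subsequence with $w_{n_k}\rightharpoonup x$;*
3. *every $x\in X\setminus S$ is controlled.*

For the first assertion, fix $\eta$ and cover $X$ by finitely many of the open $d$-balls in the definition. Let their centres be $x^i$, their radii $\delta_i$, and the associated sequences $\{\xi_n^i\}$. Put $\psi_i=(\delta_i-d(\cdot,x^i))^+$. By compactness, $\sum_i\psi_i$ has a positive minimum on $X$. The functions $\varphi_i=\psi_i/\sum_l\psi_l$ are therefore norm-Lipschitz on $X$. For large $n$,
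$$\theta_n\le\eta+\sum_i\varphi_i(w_n)\xi_n^i,$$
so $\limsup_jA_j[\theta_n]\le\eta$.

For the second assertion, take $\xi_n=0$.

For the third, Lemma 3.1(ii) provides $q\in C$ and $\delta>0$ with $\langle g_n,w_n-q\rangle\ge\delta$ whenever $d(w_n,x)<\delta$. Indeed, if no $\delta$ worked, we could select a graph sequence that violates that lemma. Now take $\xi_n=\delta^{-1}(\sup_k\theta_k)\langle g_n,w_n-q\rangle$ and use Claim 2.

**Claim 4.** *For every long window sequence, $A_j[b_n]\to0$, and $\{\langle f_n,w_n-q\rangle\}$ is admissible for each $q\in S$. Moreover, every $x\in X\setminus\Gamma$ is controlled, for any bounded sequence $\theta_n\ge0$.*

Let $K$ be the intersection of $S$ with a closed ball containing $X$ and $q_0$. Take $p\in K$ from Lemma 3.2(ii) with $T=F$, and put $\theta_n=\langle f_n,p-w_n\rangle^+$. Then $\theta_{n_k}\to0$ whenever $\{w_{n_k}\}$ converges weakly to a point of $S$. By Claim 3, $A_j[\theta_n]\to0$. Summing (3.5) with $q=p$ and using (3.6), we get
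$$A_j[b_n^2]\le V_{n_j}(p)/\tau_j+2A_j[\theta_n]+16A_j[\lambda_n/\alpha_n]\to0.$$

For $q\in S$, (3.5) and (3.6) give
$$V_{n+1}(q)-V_n(q)\le t_n\big(-2\langle f_n,w_n-q\rangle+o(1)\big).$$
We have $\|z_{n+1}-z_n\|=t_nb_n$ and $\|w_n-z_n\|\le b_n+\lambda_n$. The computation leading to (3.7), now with $\Psi_n=\varphi(z_n)V_n(q)$, therefore yields
$$2t_n\varphi(w_n)\langle f_n,w_n-q\rangle\le\Psi_n-\Psi_{n+1}+t_n\big(Lb_n+o(1)\big).$$
Summing over $I_j$ and dividing by $\tau_j\to\infty$ proves admissibility.

Points of $X\setminus S$ are controlled by Claim 3. For $x\in(X\cap S)\setminus\Gamma$, repeat the last paragraph of Claim 3 with $f_n$ in place of $g_n$, using Lemma 3.1(ii) for $T=F$ and $K=S$.

**Claim 5.** *The set $\Gamma$ is nonempty, and (a) holds.*

Let $U\supset\Gamma$ be weakly open. Put $\theta_n=1$ if $x_n\notin U$, and $\theta_n=0$ otherwise. Since $\|w_n-x_n\|\to0$, every point of $X\cap\Gamma$ is controlled by Claim 3. Claims 3 and 4 now give $A_j[\theta_n]\to0$ for all long window sequences.

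Take $I_j=\{n_j,\dots,j\}$, where $n_j\to\infty$ so slowly that $\sum_{k<n_j}t_k=o(\sum_{k\le j}t_k)$. This proves the limit in (a). If $\Gamma$ were empty, the choice $U=\emptyset$ would contradict that limit.

Let $\bar x\notin\Gamma$. Choose $e\in\mathcal H$ and $\gamma\in\mathbb R$ with $\sup_{q\in\Gamma}\langle e,q\rangle<\gamma<\langle e,\bar x\rangle$. Taking $U=\{x:\langle e,x\rangle<\gamma\}$ and using boundedness, we obtain $\limsup_n\langle e,\bar x_n\rangle\le\gamma$. So $\bar x$ is not a weak cluster point of $\{\bar x_n\}$.

**Claim 6.** *Assertion (b) holds.*

Let $T\in\{M,F\}$ be such that $\widehat T$ is of type $(S_+)$. Let $h_n$ be $g_n$ or $f_n$ accordingly. Put $P=P_\Gamma$ and
$$W_n=\operatorname{dist}(x_n,\Gamma)^2+\operatorname{dist}(y_n,\Gamma)^2+\operatorname{dist}(z_n,\Gamma)^2.$$

*First, we show that $A_j[W_n]\to0$ for long window sequences.* Let $x\in X\cap\Gamma$ and $\eta>0$. By $(S_+)$, there is $\delta_0>0$ such that
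$$d(w_n,x)<\delta_0\ \text{ and }\ \|w_n-x\|\ge\eta\quad\Longrightarrow\quad\langle h_n,w_n-x\rangle\ge\delta_0.$$
The sequence $\xi_n=\delta_0^{-1}(\operatorname{diam}X)\langle h_n,w_n-x\rangle$ is admissible by Claim 2 or Claim 4. By Lemma 3.2(i), there is $\delta\in(0,\delta_0]$ with $\xi_n\ge-\eta$ whenever $d(w_n,x)<\delta$. For such $n$, considering the cases $\|w_n-x\|\ge\eta$ and $\|w_n-x\|<\eta$ separately gives
$$\operatorname{dist}(w_n,\Gamma)\le\|w_n-x\|\le2\eta+\xi_n.$$
So $x$ is controlled for the sequence $\operatorname{dist}(w_n,\Gamma)$, and $A_j[\operatorname{dist}(w_n,\Gamma)]\to0$ by Claims 3 and 4. Since $W_n\le L(\operatorname{dist}(w_n,\Gamma)+\lambda_n+a_n+b_n)$, we conclude that
$$A_j[W_n]\to0\quad\text{for every long window sequence.} \tag{3.8}$$

*Next, we show that $v_k\rightharpoonup x$ implies $Pv_k\to Px$.* Any subsequence of $q_k:=Pv_k$ has a further subsequence, not relabelled, with $q_k\rightharpoonup q\in\Gamma$. Apply (2.3) for $T$ at $q_k$, with test point $q$. This gives a graph sequence $(v_k',h_k')$ with $\|v'_k-q_k\|\to0$ and $\limsup_k\langle h'_k,v_k'-q\rangle\le0$. By $(S_+)$, $q_k\to q$. Passing to the limit in $\langle v_k-q_k,y-q_k\rangle\le0$, for $y\in\Gamma$, shows that $q=Px$.

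Now put $\theta_n=\langle f_n,Pw_n-w_n\rangle^+$. If $w_{n_k}\rightharpoonup x\in S$, then $Pw_{n_k}\to Px$. Lemma 3.2(iv), applied to $F$ on $S$, gives $\theta_{n_k}\to0$. By Claim 3,
$$A_j[\theta_n]\to0\quad\text{for every window sequence, long or not.} \tag{3.9}$$

*Finally, we control the growth of $W_n$.* The map $R=I-P$ is monotone and nonexpansive. For all $v,e\in\mathcal H$,
$$\operatorname{dist}(v+e,\Gamma)^2\le\|Rv+e\|^2,\qquad\operatorname{dist}(P_Cv,\Gamma)\le\operatorname{dist}(v,\Gamma),$$
where the second inequality uses $\Gamma\subset C$. Hence
$$\begin{aligned}W_{n+1}\le W_n&-2\lambda_n\langle g_n,Rx_n\rangle-2\lambda_n\langle Rx_n-Ry_n,x_n-y_n\rangle\\&-2t_n\langle f_n,Rx_n\rangle-2t_n\langle Rx_n-Rz_n,x_n-z_n\rangle+L\lambda_n^2.\end{aligned}$$
Using the monotonicity of $R$, the bound $\|Rx_n-Rw_n\|\le\lambda_n$, and (3.6) with $q=Pw_n$, we get
$$W_{n+1}\le W_n+t_n\big(2\theta_n+L\lambda_n/\alpha_n\big). \tag{3.10}$$

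Let $\varepsilon>0$. By (3.8), there is $\Lambda\ge1$ such that every integer interval $I$ with $\min I\ge\Lambda$ and $\sum_{n\in I}t_n\ge\Lambda$ contains an index $k$ with $W_k\le\varepsilon$. For large $j$, let $I_j$ be the shortest interval ending at $j-1$ with $\tau_j\ge\Lambda$. Then $\tau_j\le\Lambda+1$ and $\min I_j\to\infty$. Summing (3.10) from such an index $k\in I_j$ to $j-1$ gives
$$W_j\le\varepsilon+(\Lambda+1)A_j\big[2\theta_n+L\lambda_n/\alpha_n\big].$$
By (3.9), $\limsup_jW_j\le\varepsilon$. Hence $W_j\to0$, which proves (b). □

We record three cases in which the condition on $E$ is automatic or is enforced by an explicit rule.

**Corollary 3.1.** *Let (C1)–(C5) hold, let $M$ and $F$ be regular, and take $w_n=x_n$. Then (BVIP) is solvable, and assertions (a) and (b) of Theorem 3.1 hold with $\Gamma$ equal to its solution set.*

*Proof.* By Lemma 2.4, $S=\mathrm{VI}(C,M)$, $E=\emptyset$ and $\Gamma=\mathrm{VI}(S,F)$. □

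**Corollary 3.2.** *Let (C1), (C2) and (C5) hold, and take $w_n=x_n$. Suppose that $M$ is regular, $\mathrm{VI}(C,M)\ne\emptyset$, and $F$ is strongly monotone. Then $\{x_n\}$ converges in norm to the unique point of $\mathrm{MVI}(\mathrm{VI}(C,M),F)$. If $F$ is regular, this point is the unique solution of (BVIP).*

*Proof.* Lemma 2.5 gives (C4), the $(S_+)$ property and uniqueness. Apply Lemma 2.4 and Theorem 3.1(b). □

**Corollary 3.3.** *Let $C\subset\mathbb R^m$ be compact and convex with nonempty interior, and let (C1), (C2) and (C5) hold. Choose each $w_n$ outside the affine hulls of all sets of at most $m$ earlier evaluation points. Then $\Gamma\ne\emptyset$ and $\operatorname{dist}(x_n,\Gamma)\to0$.*

*Proof.* Such a choice is possible because $C\cap B(x_n,\lambda_n)$ has interior points. No hyperplane then contains more than $m$ of the points $w_n$. By Lemma 3.3, at most $m$ of them lie in $E$. Conditions (C3) and (C4) hold because $C$ is bounded, and $(S_+)$ holds because the dimension is finite. □

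**Remark 3.2.**

(i) Corollary 3.2 covers every problem allowed in [17, Theorem 3.1]. Corollary 3.1 also removes strong monotonicity and puts no strict monotonicity or error bound in its place.

(ii) The $(S_+)$ property may come from the lower level. For example, let $M$ be pseudomonotone and equal to the identity plus a continuous compact map, and let $C$ be bounded. Then (b) applies to every pseudomonotone $F$.

(iii) Unlike [4, 16, 19], we need neither monotonicity nor Lipschitz continuity, and (b) concerns the iterates rather than their averages. Those papers give quantitative estimates, which we do not. When $\Gamma$ has several points, we do not claim convergence to one of them.

## 4. Examples and applications

### 4.1. A game over the solutions of a nonsmooth fractional program

**Example 4.1.** Let $C\subset\mathbb R^k\times\mathbb R^l$ be nonempty, compact and convex. Let $\phi$ be a finite convex function, and let $\psi$ be affine and positive on $C$. On $D=\{\psi>0\}$, put $r=\phi/\psi$ and
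$$Mx=\partial\phi(x)-r(x)\nabla\psi,\qquad F(x',x'')=(Ax'',-A^{\mathsf T}x'),$$
where $A$ is any $k\times l$ matrix.

The set $Mx$ is the subdifferential at $x$ of the convex function $\phi-r(x)\psi$, which vanishes at $x$. So $\langle u,y-x\rangle\ge0$ with $u\in Mx$ implies $r(y)\ge r(x)$. This in turn implies $\langle u',x-y\rangle\le0$ for all $u'\in My$. Thus $M$ is pseudomonotone. It is also regular, and $\mathrm{VI}(C,M)=\operatorname{argmin}_Cr$.

By Corollary 3.1, the iterates approach the set of variational equilibria of the game with payoff $\langle x',Ax''\rangle$ over $\operatorname{argmin}_Cr$. Here $M$ may jump and $F$ is skew, so the hypotheses of [17] fail at both levels.

### 4.2. Limits of deterministic methods

A *deterministic method* knows $C$ and $F$. At each step it evaluates a single-valued $M$ at one point and then produces an output. Both the point and the output are arbitrary functions of the answers received so far. If the answers belong to a fixed countable set, the method has only countably many possible evaluation points. The last two examples use diagonal arguments in the style of Gold [11].

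**Example 4.2** (without continuity, classical solutions cannot be found). Let $C=[-1,1]^2$ and $F=I$. For $a,b\in(-1,1)$, define
$$M(s,t)=\begin{cases}(0,\operatorname{sgn}(t-b)),&t\ne b,\\(\operatorname{sgn}(s-a),0),&t=b.\end{cases}$$
A direct check shows that $M$ is pseudomonotone on $\mathbb R^2$ and $\mathrm{VI}(C,M)=\{(a,b)\}$. Given a method, choose $b$ different from the second coordinates of all its possible evaluation points. Its outputs are then independent of $a$, so it fails for some $a$. In this example $S=[-1,1]\times\{b\}$, and Corollary 3.3 gives convergence to the relaxed solution $(0,b)$.

**Example 4.3** (the $(S_+)$ hypothesis cannot be deleted). Let $\mathcal H=D=\ell^2$ with standard basis $\{e_i\}$, let $C=B(0,2)$, and put $(Fx)_i=2^{-i}(x_i-2)$. This $F$ is continuous and strictly monotone. For every monotone $M$, we therefore have $E=\emptyset$ and $\Gamma=\{x^*\}$, and Theorem 3.1 gives $\bar x_n\rightharpoonup x^*$. *No deterministic method converges to $x^*$ in norm for every monotone $M$.*

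To see this, let $\{(u_k,\beta_k)\}$ be dense in $\{u:\|u\|=1\}\times(0,\infty)$. For $N\subset\mathbb N$, put
$$\phi_N(y)=\sup\big(\{0\}\cup\{2^{-k}(\langle u_k,y\rangle-\beta_k):k\in N\}\big).$$
The $k$th term is at most $2^{-k}\|y\|$, so a positive supremum is attained. If $\phi_N(y)>0$, let $M_Ny=2^{-k}u_k$ for the least maximizing $k$. Otherwise let $M_Ny=0$. Then $M_N$ is a selection of $\partial\phi_N$, and hence is monotone.

Its solution set is $S=\{y\in C:\phi_N(y)=0\}$. Indeed, these points are Minty solutions. If instead $\phi_N(x)>0$, the Minty inequality for $x$ fails at $(1-s)x$ for small $s>0$. Note also that if $y=0$ or $\phi_N(y)>0$, then $M_{N'}y=M_Ny$ for every $N'$ that agrees with $N$ on a long enough initial segment of $\mathbb N$.

Suppose that a method succeeds for all $N$, and let $Y$ be its countable set of possible evaluation points. Assume that $N$ has been fixed on $\{1,\dots,m\}$. Choose a new index $i$ so large that $\langle u_k,e_i\rangle<\beta_k$ for $k\le m$. Since $\langle Fe_i,e_i\rangle<0$, there is a point $a$ with
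$$\|a-e_i\|<\tfrac14,\qquad\langle Fa,a\rangle<0,\qquad\langle u_k,a\rangle<\beta_k\ \ (k\le m),\qquad(0,a]\cap Y=\emptyset.$$
Extend $N$ provisionally by all $k>m$ with $\langle u_k,a\rangle\le\beta_k$. By separation and density, $\phi_N$ vanishes exactly on $[0,a]$, so $x^*=a$. Some output therefore lies within $1/2$ of $e_i$. The finitely many answers that precede it are preserved if we fix $N$ on a longer initial segment.

Repeating this construction yields one set $N$ for which the outputs come within $1/2$ of infinitely many different $e_i$. These outputs do not form a Cauchy sequence.

**Example 4.4** (the condition on $E$ cannot be deleted in infinite dimension). Let $\mathcal H=C=D=\ell^2$ and $F=I$. *No deterministic method converges, even weakly, to the point of $\Gamma$ for every pseudomonotone $M$ with $S\ne\emptyset$.*

Fix a unit vector $a$. For a closed convex set $K\supset\{0,a\}$, define
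$$M_Ky=y-a\quad(y\in K),\qquad M_Ky=y-P_Ky\quad(y\notin K).$$
Each branch is monotone, and $\langle M_Ky,y-x\rangle>0$ for $y\notin K$ and $x\in K$. So $M_K$ is pseudomonotone. Also $a\in S\subset K$, since $M_Ka=0$ and $M_K$ is continuous and nonzero outside $K$. There are two cases.

- If $\operatorname{int}K=\emptyset$, then $0\in S$, since a ball satisfying (3.1) for $x=0$ would lie in $K$. Hence $\Gamma=\{0\}$.
- If $\operatorname{int}K\ne\emptyset$, let $x\in K\setminus\{a\}$. Choose a ball $B(q,r)\subset K$ with $\langle x-a,x-q\rangle>0$. Outside $K$ we have $\langle\operatorname{sgn}M_Ky,y-q\rangle\ge r$. Hence (2.3) fails at $x$, and $\Gamma=S=\{a\}$.

Suppose that a method succeeds for every $K$. We construct sets $K_j$, each containing a positive multiple of $Q=\{y:|y_i|\le2^{-i}\ \forall i\}$, starting with $K_1=\ell^2$.

Run the method on $M_{K_j}$ beyond the previous stopping time, until an output $x$ satisfies $|\langle x-x^*,a\rangle|<1/3$, where $\Gamma=\{x^*\}$. Let $y^k$ be the evaluation points so far, and put
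$$v^k=P_{K_j}y^k,\qquad\Pi=\bigcap_k\{x:\langle y^k-v^k,x-v^k\rangle\le0\}.$$
By the characterization of the projection [1], every closed convex subset of $\Pi$ that contains $0$, $a$ and all the $v^k$ reproduces the answers given so far. Since $Q$ is symmetric and has dense span, $\langle y^k-v^k,v^k\rangle>0$ whenever $y^k\ne v^k$. Thus $0\in\operatorname{int}\Pi$.

For even $j$, put $K_{j+1}=\Pi$. For odd $j$, let $K_{j+1}$ be the convex hull of $a$, the $v^k$, and $\varepsilon Q$, where $\varepsilon>0$ and $\varepsilon Q\subset\Pi$. The latter set is compact and so has empty interior. The solutions therefore alternate between $a$ and $0$.

Finally, let $K$ be the closed convex hull of $0$, $a$ and the points $v^k$ from all stages. It lies in every $\Pi$, so $M_K$ reproduces all the answers. For this operator, the inner products of the outputs with $a$ are infinitely often above $2/3$ and infinitely often below $1/3$, a contradiction.

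## 5. Conclusions

Two lagging anchors allow an explicit projection method to treat bilevel variational inequalities that are only pseudomonotone at both levels. Under (C1)–(C5), and provided that the evaluation points eventually avoid the exceptional set, the averages cluster weakly only at relaxed solutions. Under an $(S_+)$ condition at either level, the iterates approach the relaxed solution set in norm. For regular operators, the exceptional set is empty and the solutions are classical. In $\ell^2$, no deterministic method achieves these conclusions if the $(S_+)$ hypothesis or the condition on the exceptional set is simply dropped. Rates of convergence and numerical performance have not been studied here.

## References

[1] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[2] A.B. Bakushinskii, B.T. Polyak, *On the solution of variational inequalities*, Soviet Math. Dokl., **15**(1974), 1705-1710.

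[3] J. Bolte, E. Pauwels, R. Ríos-Zertuche, *Long term dynamics of the subgradient method for Lipschitz path differentiable functions*, J. Eur. Math. Soc., **26**(2024), 2533-2563.

[4] R.I. Boţ, E. Chenchene, E.R. Csetnek, D.A. Hulett, *Fast diagonal methods for hierarchical variational inequalities*, arXiv:2612.45819.

[5] R.E. Bruck, *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, J. Math. Anal. Appl., **48**(1974), 114-126.

[6] Y. Censor, A. Gibali, S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl., **148**(2011), 318-335.

[7] F.A. Dahl, *The lagging anchor algorithm: reinforcement learning in two-player zero-sum games with imperfect information*, Machine Learning, **49**(2002), 5-37.

[8] R. Díaz Millán, *A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence*, arXiv:2606.17640.

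[9] B.V. Dinh, L.D. Muu, *On penalty and gap function methods for bilevel equilibrium problems*, J. Appl. Math., **2011**(2011), Article ID 646452.

[10] D. Gadjov, L. Pavel, *On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-information*, arXiv:2104.11096.

[11] E.M. Gold, *Language identification in the limit*, Information and Control, **10**(1967), 447-474.

[12] O. Hájek, *Discontinuous differential equations I*, J. Differential Equations, **32**(1979), 149-170.

[13] B. Knaster, C. Kuratowski, S. Mazurkiewicz, *Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe*, Fund. Math., **14**(1929), 132-137.

[14] I.V. Konnov, *Combined Relaxation Methods for Variational Inequalities*, Springer, Berlin, 2001.

[15] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ékonom. i Mat. Metody, **12**(1976), 747-756.

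[16] L. Lampariello, G. Priori, S. Sagratella, *On the solution of monotone nested variational inequalities*, Math. Methods Oper. Res., **96**(2022), 421-446.

[17] X. Qin, A. Petruşel, B. Tan, J.C. Yao, *Efficient extragradient methods for bilevel pseudomonotone variational inequalities with non-Lipschitz operators and their applications*, Fixed Point Theory, **25**(2024), 309-332.

[18] R.T. Rockafellar, *Local boundedness of nonlinear, monotone operators*, Michigan Math. J., **16**(1969), 397-407.

[19] S. Samadi, F. Yousefian, *Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities*, SIAM J. Optim., **35**(2025), 369-399.

[20] M. Sion, *On general minimax theorems*, Pacific J. Math., **8**(1958), 171-176.

[21] P.T. Vuong, *On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities*, J. Optim. Theory Appl., **176**(2018), 399-409.

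[22] M. Wang, H. Liu, J. Yang, *Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators*, arXiv:2506.07349.

[23] Z.-B. Wang, Z.-Y. Lei, X. Long, Y. Jiang, *An novel adaptive inertial algorithm for solving bilevel variational inequalities with pseudomonotone multivalued operators*, preprint, Optimization Online, 2024.

[24] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, Amsterdam, 2001, 473-504.
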